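# Half the Threshold: Approximating the Anchored k-Core Problem with Relaxed Engagement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum anchored $k$-core problem asks for $b$ anchors that keep as many users as possible engaged, where a user needs $k$ engaged or anchored neighbors. For $k\ge3$, it is NP-hard to approximate within $n^{1-\varepsilon}$. We ask how far the threshold must be lowered, from $k$ to $h$, before an efficient algorithm can compete with the original optimum. For constants $2\le h\le k$, the transition occurs at $h=k/2+1$. Below this value, $O(b)$ anchors match the optimum. At this value, $O(b\log^2n)$ anchors match it, by a heavy–light decomposition that reduces the problem to minimum bisection. Above it, an $n^{1-\varepsilon}$-approximation remains NP-hard even with $2^{\log^{1-\varepsilon}n}b$ anchors. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove two further results for $h\ge3$. No constant factor is possible at the transition. Below it, the best factor is exactly $(h-1)(h-2)/(k-2h+2)$ whenever this number is at least two.

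**Keywords:** user engagement • anchored $k$-core • approximation algorithms • valid inequalities

## 1. Introduction

Consider an online community whose members stay as long as 20 of their friends stay. Its operator has two ways to stop a cascade of departures. It can pay a few members, called *anchors*, to stay unconditionally. It can also improve the service so that fewer than 20 friends suffice. Choosing the anchors is the maximum anchored $k$-core problem of Bhawalkar et al. (2015), who showed that no useful approximation exists for $k\ge3$ unless P = NP. We study how much of the second remedy makes up for the difficulty of optimizing the first.

The question comes from two fixing procedures of Kroger et al. (2024). Their Proposition 1 shows that every optimal solution contains the $k$-core. Their Proposition 11, applied exhaustively, confines all engaged users to the $(k-b)$-core when $b<k$. Thus, once the threshold is lowered by $b$, ordinary peeling engages at least as many users as the optimum. This guarantee is empty when $b\ge k$, as in their main benchmark instances. *What is the smallest decrease of the threshold that makes the optimum approximable for every budget?*

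### Our Contributions

An *$(\alpha,\rho)$-approximation for $(k,h)$* runs in polynomial time and uses at most $\rho b$ anchors. At threshold $h$, it engages at least $1/\alpha$ times as many users as $b$ anchors can engage at threshold $k$. For $k\ge 2h-1$, define

$$\rho^*:=\frac{(h-1)(h-2)}{k-2h+2},\qquad \lambda:=\max\Big\{\rho^*,\ \frac{h(h-1)}{k-h+1}\Big\}.\tag{1}$$

If $\rho^*\ge2$, then $\lambda=\rho^*$. Otherwise $\lambda<2$. Table 1 lists our results.

**Table 1.** Approximability for constants $2\le h\le k$

| Range | Achievable | Not achievable |
|---|---|---|
| $k\ge2h-1$ | $(1,\max\{1,\lambda\})$, and all constants $\alpha,\rho\ge1$ with $\alpha\rho>\lambda$ (Theorem 1) | Constants with $\alpha\rho<\rho^*$ (Theorem 3)† |
| $k=2h-2$ | $(1,O(\log^2n))$ (Theorem 2) | Any pair of constants (Theorem 3)† |
| $k\le2h-3$ | | $(n^{1-\varepsilon},2^{\log^{1-\varepsilon}n})$ (Theorem 4)‡ |

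*Notes.* †For $h\ge3$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ‡Assuming P ≠ NP.

For example, let $k=20$. Under these assumptions, the problem stays inapproximable for $h\ge12$, and $h=11$ admits a polylogarithmic factor but no constant one. The best factors for $h=10,9,8,7,6$ are $36,14,7,3.75,2$.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 derives two valid inequalities, on which the algorithms of Section 5 rest. Section 6 proves the hardness results and deduces a dichotomy for the unrelaxed problem on graphs of bounded degeneracy. Section 7 lists the remaining gaps.

## 2. Literature Review

Cores were introduced by Seidman (1983) and can be computed by peeling (Matula and Beck 1983). Bhawalkar et al. (2015) solve the anchored problem for $k=2$ and on graphs of bounded treewidth. They prove $n^{1-\varepsilon}$-inapproximability for $k\ge3$ and also consider granting the algorithm extra anchors. Their boundary between $k=2$ and $k=3$ is where the diagonal $h=k$ crosses our line $k=2h-2$. Zhang et al. (2017) and Laishram et al. (2020) give heuristics, and Kroger et al. (2024) give integer programming models and facets. We know of no earlier approximation results with a relaxed threshold for this problem. Demaine et al. (2019) relax the threshold in the opposite problem of deleting vertices to destroy a core.

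The closest work is by Chitnis et al. (2013, 2016). The first paper proves fixed-parameter tractability on planar graphs for $k\ge7$ and asks for approximation algorithms on restricted graph classes. The second treats a directed version with maximum degree $\Delta$ and finds a change in parameterized complexity at $k=\Delta/2$. Both bound solution sizes by degree counting, and our Lemma 1 adapts that count to a peeling order. Our graphs have unbounded degrees, and at $k=2h-2$ the count gives no bound on the solution size. Proposition 2 handles this case.

We borrow several other ideas. Heavy and light edges in trees are due to Sleator and Tarjan (1983). The pendant paths in Lemma 2 follow the algorithm of Bhawalkar et al. (2015) for $k=2$. Replicating a circuit so that buying its internal vertices is useless is a standard device in hardness proofs for threshold processes (see Chen 2009).

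## 3. Preliminaries

Let $G=(V,E)$ be a simple graph on $n$ vertices. For $S\subseteq V$, let $e(S)$ be the number of edges of $G[S]$. We write $a^+=\max\{a,0\}$, and logarithms are binary. The integers $2\le h\le k$ are constants, and

$$d:=h-1.$$

**Definition 1** (Anchored $k$-Core; Bhawalkar et al. 2015)**.** A pair $(C,A)$ of disjoint vertex sets is an *anchored $k$-core* if every vertex of $C$ has at least $k$ neighbors in $C\cup A$. Vertices of $C$ are *engaged*, and vertices of $A$ are *anchors*.

Following Kroger et al. (2024), we do not count anchors in the objective. Thus $\mathrm{OPT}_k(G,b)$ is the largest $|C|$ subject to $|A|\le b$. For $\alpha,\rho\ge1$, an $(\alpha,\rho)$-approximation for $(k,h)$ solves the following problem in polynomial time.

**Problem:** The relaxed anchored core problem
**Input:** A graph $G$ and an integer $b\ge0$
**Output:** An anchored $h$-core $(C',A')$ with $|A'|\le\rho b$ and $|C'|\ge\mathrm{OPT}_k(G,b)/\alpha$

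Let $K$ be the $h$-core of $G$, that is, the largest set inducing minimum degree at least $h$. The graph is *$d$-degenerate* when $K=\emptyset$. Define

$$R:=V\setminus K,\qquad U:=\{v\in R:\deg_G(v)\ge k\}.$$

The vertices of $R$ can be deleted one at a time so that each has at most $d$ remaining neighbors when it is deleted. Fix such an order, and orient every edge that meets $R$ away from the end deleted first. The orientation is acyclic, every out-degree is at most $d$, and no arc leaves a vertex of $K$. Let $N^-(v)$ be the set of in-neighbors of $v$. For every nonempty $S\subseteq R$, the last vertex of $S$ has no out-neighbor in $S$, so

$$e(S)\le d(|S|-1).\tag{2}$$

We use two published results and one hypothesis.

**Fact 1** (Räcke 2008)**.** Minimum bisection, the problem of splitting a graph into two equal parts with the fewest crossing edges, has a polynomial-time $O(\log n)$-approximation.

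**Fact 2** (Dinur and Safra 2004)**.** For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}s}$ the minimum number of true variables in a satisfying assignment of a monotone Boolean formula of size $s$.

For a multigraph with adjacency matrix $(a_{uv})$, write $a(Y,Y')=\sum_{u\in Y,v\in Y'}a_{uv}$.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010)**.** For every $\eta>0$, there is $\delta>0$ for which the following cases are NP-hard to distinguish, given a $D$-regular multigraph $X$ on $N$ vertices with $\delta N$ an integer.

- *Yes:* Some set $Y$ of $\delta N$ vertices has $a(Y,V(X)\setminus Y)\le\eta D\delta N$.
- *No:* Every set $Y$ of $\delta N$ vertices has $a(Y,Y)\le\eta D\delta N$.

In the No case, the same bound holds for smaller sets by monotonicity.

## 4. Valid Inequalities

Throughout this section, $(C,A)$ is an anchored $k$-core and $S:=C\setminus K$. Note that $S\subseteq U$. As in the models of Kroger et al. (2024), $x$ and $y$ are the characteristic vectors of $C$ and $A$.

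**Lemma 1.** *We have*

$$\sum_{v\in S}\big(k-d-|N^-(v)\cap S|\big)^+\le d|A|.$$

*In particular,*

$$(k-d)|S|-e(S)\le d|A|.\tag{3}$$

**Proof of Lemma 1.** A vertex $v\in S$ has at least $k-d$ in-neighbors in $C\cup A$, and none is in $K$. Hence the summand for $v$ is at most the number of arcs from $A$ to $v$. At most $d$ arcs leave each anchor. Dropping the positive parts gives (3). □

**Proposition 1.** *If $k>2d$, then $(k-2d)\sum_{v\in R}x_v\le d\sum_{v\in V}y_v$ is valid.*

**Proof of Proposition 1.** Substitute $e(S)\le d|S|$ in (3). □

So for every budget $b$ and every $k\ge3$, all but $O(b)$ engaged vertices lie in the $\lceil k/2\rceil$-core. The linear relaxations of Kroger et al. (2024) do not imply this.

**Example 1.** Let $k\ge3$ and $b=0$. Take a tree whose root has $t\ge k^2$ children, each with $k$ leaves. Set $y=0$, and let $x$ equal $1$ at the root, $1/k$ at its children, and $0$ at the leaves. This point is feasible for the relaxations of both their naïve and reduced models, with value $\Omega(n)$. Proposition 1 with $h=2$ forces $x=0$.

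When $k=2d$, the size of $S$ is not bounded in terms of $|A|$, as the $d$th power of a long path shows. Instead, we construct a subgraph, independent of the solution, in which $S$ has a small boundary.

**Definition 2.** Define weights on $U$, in peeling order, by

$$\mu(v):=1+\frac1d\sum_{u\in N^-(v)\cap U}\mu(u).$$

Among the arcs of $G[U]$ entering a vertex, the $d$ whose tails have the largest weights are *heavy*, with ties broken arbitrarily. If fewer than $d$ arcs enter, all are heavy. The other arcs of $G[U]$ are *light*. Let $H$ be the undirected graph on $U$ formed by the heavy arcs.

We have $1\le\mu(v)\le n$. To see this, start one token at each vertex of $U$. At each step, a token follows each outgoing arc of $G[U]$ with probability $1/d$ and disappears with the remaining probability. No token visits a vertex twice, and $\mu(v)$ is the expected number of tokens that visit $v$.

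The maximum degree of $H$ is at most $2d$. For $k=2d$ and $T\subseteq U$, let $e_H(T)$ be the number of edges of $H[T]$, and let $\partial_HT$ be the set of edges of $H$ with exactly one end in $T$. Define

$$\Phi(T):=k|T|-2e_H(T)=\sum_{v\in T}\big(k-\deg_H(v)\big)+|\partial_HT|.\tag{4}$$

**Proposition 2.** *If $k=2d$, then $\Phi(S)\le k(1+\log n)|A|$. Equivalently, the following convex inequality is valid:*

$$\sum_{v\in U}\big(k-\deg_H(v)\big)x_v+\sum_{uv\in E(H)}|x_u-x_v|\le k(1+\log n)\sum_{v\in V}y_v.$$

**Proof of Proposition 2.** For every $v\in S$, select $\min\{d,|N^-(v)\cap S|\}$ arcs from $S$ to $v$. Let $F$ be the set of selected arcs, and let $\Delta:=d|S|-|F|$. Lemma 1 gives $\Delta\le d|A|$.

Fix $v\in S$. Let $u_1,\dots,u_j$ be the tails of the selected arcs entering $v$, and suppose $\ell_v$ of these arcs are light. If $\ell_v>0$, then exactly $d$ heavy arcs enter $v$, and at most $d-\ell_v$ of them are selected. We can therefore pair each selected light arc with its own unselected heavy arc, whose tail has at least the same weight.

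It follows that $d\mu(v)$ is at least the sum of the following $d$ numbers: $2\mu(u_i)$ for each selected light arc, $\mu(u_i)$ for each selected heavy arc, and $d-j$ ones. The arithmetic–geometric mean inequality gives

$$\mu(v)^d\ge2^{\ell_v}\prod_{i=1}^j\mu(u_i).$$

Let $\ell:=\sum_{v\in S}\ell_v$, and let $o_v\le d$ be the number of selected arcs leaving $v$. Multiplying over $v\in S$ yields

$$2^\ell\le\prod_{v\in S}\mu(v)^{d-o_v}\le n^{\Delta}.$$

The last inequality holds because the exponents are nonnegative and sum to $\Delta$. Hence

$$e_H(S)\ge|F|-\ell\ge d|S|-\Delta(1+\log n).$$

By (4), $\Phi(S)\le2\Delta(1+\log n)\le k(1+\log n)|A|$. □

## 5. Approximation Algorithms

Both algorithms engage $K$ together with a set $T\subseteq U$, and they anchor the neighbors that the vertices of $T$ lack. In the proofs of both theorems, $(C,A)$ is an optimal solution at threshold $k$, $S:=C\setminus K$, and $p:=|S|$. We assume $p\ge1$, since otherwise $T=\emptyset$ suffices.

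### 5.1. Below the Transition

For $T\subseteq U$, define

$$\operatorname{def}(T):=\sum_{v\in T}\big(2-\deg_{G[T]}(v)\big)^+,\qquad c(T):=(d-1)|T|+\operatorname{def}(T).$$

A vertex $v\in T$ needs at most $d-1+(2-\deg_{G[T]}(v))^+$ further neighbors to reach degree $h$. Therefore $K\cup T$ can be engaged at threshold $h$ with at most $c(T)$ anchors. Let $f(t)$ be the minimum of $\operatorname{def}(T)$ over sets $T\subseteq U$ of size $t$.

**Lemma 2.** *Let $1\le t\le|U|$.*

*(i) A set $T_t\subseteq U$ of size $t$ with $\operatorname{def}(T_t)\le\max\{2,f(t)\}$ can be found in polynomial time.*

*(ii) Every $Q\subseteq U$ with $|Q|\ge t$ satisfies $f(t)\le2+t\operatorname{def}(Q)/|Q|$.*

**Proof of Lemma 2.** Deleting from $T$ a vertex of degree at most one in $G[T]$ never increases $\operatorname{def}(T)$. We use this in both parts.

(i) Let $W$ be the 2-core of $G[U]$. First suppose $|W|\ge t$. We grow $T$ inside $W$ from a single vertex. If some vertex of $T$ has fewer than two neighbors in $T$, add one of its neighbors in $W\setminus T$, which does not increase $\operatorname{def}(T)$. Otherwise $\operatorname{def}(T)=0$, and we add any vertex of $W\setminus T$. Throughout, $\operatorname{def}(T)\le2$.

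Now suppose $|W|<t$. Minimize $\operatorname{def}(T)$ subject to $W\subseteq T\subseteq U$ and $|T|\ge t$. This is a dynamic program on the forest $G[U\setminus W]$. A state records the number of chosen vertices in a subtree, whether its root is chosen, and the root's number of chosen neighbors, capped at two. The minimum is at most $f(t)$, because adding $W$ to a set does not increase $\operatorname{def}$. While $|T|>t$, the graph $G[T]$ has a vertex of degree at most one, necessarily outside $W$, and we delete it.

(ii) We use induction on $|Q|$. If $\operatorname{def}(Q)=0$, then $Q\subseteq W$, and the growth procedure gives $f(t)\le2$.

Otherwise, define *pieces* of $G[Q]$ as follows. A component that is a path, possibly a single vertex, is a piece of value two. Every other leaf starts a piece of value one, namely the path from that leaf up to, but excluding, the first vertex of degree at least three. The pieces are disjoint, their values sum to $\operatorname{def}(Q)$, and deleting one piece lowers $\operatorname{def}(Q)$ by its value.

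Some piece $P$ therefore has value at least $|P|\operatorname{def}(Q)/|Q|$. The set $Q':=Q\setminus P$ satisfies $\operatorname{def}(Q')\le|Q'|\operatorname{def}(Q)/|Q|$. If $|Q'|\ge t$, apply induction. Otherwise, delete the vertices of $P$ from $Q$ one at a time, starting at an end of degree at most one, until $t$ vertices remain. The resulting set shows that

$$f(t)\le\operatorname{def}(Q)\le\operatorname{def}(Q')+2\le2+t\operatorname{def}(Q)/|Q|.\qquad\square$$

**Theorem 1.** *Let $k\ge2h-1$. There is a $(1,\max\{1,\lambda\})$-approximation for $(k,h)$. There is also an $(\alpha,\rho)$-approximation for all constants $\alpha,\rho\ge1$ with $\alpha\rho>\lambda$.*

**Proof of Theorem 1.** Let $\rho$ be the permitted budget factor. The algorithm computes every set $T_t$ of Lemma 2. It engages $K\cup T_t$ for the largest $t$ with $c(T_t)\le\rho b$, where $T_0:=\emptyset$.

By (1) and $k-d\ge d+1$,

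$$\lambda(k-d)\ge d(d+1),\qquad\lambda(k-d-1)\ge d^2,\qquad\lambda(k-2d)\ge d(d-1).\tag{5}$$

Let $p_0,p_1,p_2$ count the vertices of degree zero, one, and at least two in $G[S]$. Then $e(S)\le p_1+dp_2$, so (3) gives

$$db\ge(k-d)p_0+(k-d-1)p_1+(k-2d)p_2.$$

Multiplying by $\lambda/d$ and using (5), we obtain

$$\lambda b\ge(d+1)p_0+dp_1+(d-1)p_2=c(S).$$

Similarly, (2) and (3) give $db\ge(k-2d)(p-1)+(k-d)$, and hence $\lambda b\ge(d-1)p+2$. Lemma 2(i) now yields $c(T_p)\le\lambda b$. Since $|K|+p\ge|C|$, the first claim follows.

For the second claim, take $t=\lceil p/\alpha\rceil$. Both parts of Lemma 2, together with $c(S)\le(d+1)p$, give

$$c(T_t)\le2+\frac tp\,c(S)\le\frac{\lambda b}{\alpha}+d+3.$$

This is at most $\rho b$ when $b\ge(d+3)/(\rho-\lambda/\alpha)$. Smaller budgets are bounded by a constant, so for them we solve the problem exactly by trying every anchor set. □

In particular, $\lambda\le1$ when $k\ge h^2-1$, and then the optimum is matched with no extra anchors.

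### 5.2. At the Transition

**Theorem 2.** *Let $k=2h-2$. There is a $(1,O(\log^2n))$-approximation for $(k,h)$. In its output, every engaged vertex outside $K$ has at least $k$ engaged or anchored neighbors.*

**Proof of Theorem 2.** Fix $1\le t\le|U|$. We first approximate the minimum of $\Phi(T)$ over sets of size $t$.

Let $q:=kn+2$. Add to $H$ two disjoint cliques, $Q_0$ of size $q+t$ and $Q_1$ of size $q+|U|-t$. Join each $v\in U$ to $k-\deg_H(v)$ vertices of $Q_0$. Each side of a bisection of this graph has $q+|U|$ vertices.

A bisection that splits neither clique must separate the two cliques. One of its sides is then $Q_1\cup T$ with $|T|=t$, and its cost is $\Phi(T)$ by (4). Every set $T$ of size $t$ arises in this way. A bisection that splits a clique costs at least $q-1>kn$, which exceeds every value of $\Phi$.

Apply Fact 1, with ratio $\gamma=O(\log n)$. If the returned bisection splits a clique, let $T_t$ be any subset of $U$ of size $t$. Otherwise, let $T_t$ be the part of $U$ on the side of $Q_1$. In both cases,

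$$\Phi(T_t)\le\gamma\min_{|T|=t}\Phi(T).$$

Set $T_0:=\emptyset$, and choose the largest $t$ with $\Phi(T_t)\le\gamma k(1+\log n)b$. Proposition 2 shows that $t\ge p$. For each $v\in T_t$, choose $k-\deg_{H[T_t]}(v)$ further neighbors in $G$, which is possible because $v\in U$. Anchor the chosen vertices that are outside $K\cup T_t$. This uses at most $\Phi(T_t)=O(b\log^2n)$ anchors and engages $|K|+t\ge|C|$ vertices. □

## 6. Hardness Results

### 6.1. At and Below the Transition

When $k=2h-2$ and $h\ge3$, we set $\rho^*:=\infty$. The next reduction builds a layered graph. In the Yes case, it contains a solution for which (3) is nearly tight. In the No case, all its small subgraphs are nearly forests, so each engaged vertex costs about $h-2$ anchors.

**Theorem 3.** *Let $h\ge3$ and $k\ge2h-2$. Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For constants $\alpha,\rho\ge1$ with $\alpha\rho<\rho^*$, there is no $(\alpha,\rho)$-approximation for $(k,h)$, even on $d$-degenerate graphs.*

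**Proof of Theorem 3.** *Constants.* Let $r:=d/(k-d)\le1$ and $\sigma:=r+r^2+\dots+r^{L-1}$. As $L\to\infty$, the ratio $(d-1)\sigma/(1+r^L)$ tends to $\rho^*$. Fix $L$ and then $\varepsilon\in(0,1/3]$ such that

$$(d-1)(\sigma-3\varepsilon)>\alpha\big(\rho(1+r^L+3\varepsilon)+2\varepsilon\big).\tag{6}$$

Let $M:=\lceil3\rho(d+1)^L\rceil$, and choose $\xi>0$ with $(\mathrm e\xi/\varepsilon)^\varepsilon\le2^{-kM-2}$. Set

$$\theta:=\frac{\xi}{2kM},\qquad q:=\Big\lceil\frac{3M}{\theta r^L}\Big\rceil,\qquad\eta:=\min\Big\{\frac{\varepsilon}{2Ld},\frac{\xi}{2Ldq^2}\Big\}.$$

The hypothesis supplies $\delta$. Finally, choose an integer $g\ge M$ with $\big(\mathrm eg(L+1)/(\delta M)\big)^{M/g}\le2$.

*Construction.* Let $X$ be an instance of the expansion problem. We may assume $\delta N\ge2$. Let $m$ be the least multiple of $D(k-d)^L$ above a sufficiently large constant. Put $m_i:=mr^i$ and $s:=\delta Nm$.

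For $u\in V(X)$ and $0\le i\le L$, create a *cloud* $(u,i)$ of $m_i$ vertices in layer $i$. In total, there are $n\le(L+1)s/\delta$ vertices. Each vertex has $d$ outgoing stubs if $i<L$ and $k-d$ incoming stubs if $i>0$.

For each ordered pair $(u,v)$ and each $i<L$, create $a_{uv}dm_i/D$ *links* from cloud $(u,i)$ to cloud $(v,i+1)$. Since $dm_i=(k-d)m_{i+1}$, each cloud has as many links as stubs in each direction. Attach links to stubs by independent uniformly random bijections, one per cloud and direction. This gives a multigraph $\widetilde G$.

Obtain $G$ by deleting an edge from every cycle of length at most $g$, including cycles of length two. Then $G$ is simple, and peeling it layer by layer shows that it is $d$-degenerate. The budget is $b:=\lfloor(1+r^L+3\varepsilon)s\rfloor\le3s$.

A cycle of length at most $g$ is specified by a starting vertex and a sequence of at most $g$ stubs. When its links are exposed in order, the last one returns to the starting vertex with probability at most $k/(m_L-g)$. The expected number of such cycles is thus at most $ngk^{g+1}/(m_L-g)$. For $m_L\ge2g$, this is $O(N)$ with a constant independent of $m$. By the choice of $m$ and Markov's inequality, at most $\varepsilon s$ edges are deleted with probability at least $9/10$.

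*Yes case.* Let $Y$ be the nonexpanding set, and let $Z$ be the union of the clouds over $Y$. Layer $i$ contains $r^is$ vertices of $Z$. At most $2Ld\eta s\le\varepsilon s$ links have exactly one end in $Z$. Anchor every vertex of $Z$ that lies in layer $0$ or $L$, meets one of these links, or meets a deleted edge. Every other vertex of $Z$ has $k$ neighbors in $Z$. With probability at least $9/10$, therefore,

$$\mathrm{OPT}_k(G,b)\ge(\sigma-3\varepsilon)s.\tag{7}$$

*No case.* We claim that, with probability at least $1-2^{-s}$,

$$e(Z)\le|Z|+\varepsilon s\quad\text{for every }Z\subseteq V\text{ with }|Z|\le Ms.\tag{8}$$

First fix any $Z$ with $|Z|\le Ms$, and let $z_{u,i}$ be the fraction of cloud $(u,i)$ that lies in $Z$. Give a link from $(u,i)$ to $(v,i+1)$ the weight $z_{u,i}z_{v,i+1}$. We bound the total weight $\Lambda(Z)$ of all links.

Let $Y:=\{u:z_{u,i}\ge\theta\text{ for some }i\}$. Then $|Y|\le Ms/(\theta m_L)\le q\delta N/3$, so $Y$ splits into at most $q$ parts of size at most $\lfloor\delta N/2\rfloor$. Applying the No condition to each union of two parts gives $a(Y,Y)\le q^2\eta D\delta N$. Hence at most $Ldq^2\eta s\le\xi s/2$ links have both ends over $Y$. Every other link has weight at most $\theta(z_{u,i}+z_{v,i+1})$, and these weights sum to at most $\theta k|Z|\le\xi s/2$. Thus

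$$\Lambda(Z)\le\xi s.\tag{9}$$

Suppose that some $Z$ violates (8). Discarding the tree components of $G[Z]$ preserves the violation. Each remaining component contains a cycle and so has more than $g$ vertices. Consequently, $G[Z]$ has a rooted spanning forest with at most $Ms/g$ roots, and more than $\varepsilon s$ edges of $G[Z]$ lie outside this forest.

Encode the forest by its roots and by listing, for each vertex in breadth-first order, the set of stubs that lead to its children. The number of codes is at most

$$\Big(\frac{\mathrm eng}{Ms}\Big)^{Ms/g}2^{kMs}\le2^{(kM+1)s}.$$

Fix a code and follow it in $\widetilde G$, exposing only the links it uses and their stubs. Ignore outcomes in which it does not produce a forest on at most $Ms$ vertices. Otherwise, the exposure determines the vertex set $Z$ of the forest, and the bijections remain independent and uniform on the unexposed stubs.

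Every exposed stub belongs to $Z$. So in each cloud $(u,i)$ and each direction, at most a fraction $z_{u,i}$ of the unexposed stubs belong to $Z$. Conditioning on further link ends landing in $Z$ cannot increase this fraction. Any specified unexposed links therefore all lie inside $Z$ with probability at most the product of their weights. By (9), the probability that at least $j:=\lceil\varepsilon s\rceil$ unexposed links lie inside $Z$ is at most

$$\frac{\Lambda(Z)^j}{j!}\le\Big(\frac{\mathrm e\xi}{\varepsilon}\Big)^{\varepsilon s}\le2^{-(kM+2)s}.$$

A union bound over the codes proves the claim.

Assume (8), and let $(C',A')$ be an anchored $h$-core with $|A'|\le\rho b$. Discard the anchors that have no neighbor in $C'$, and put $Z:=C'\cup A'$. An engaged vertex has at least $d+1$ neighbors in $Z$, so it has one in the preceding layer. Every vertex of $Z$ is thus reached from an anchor by a forward path with at most $L$ edges. This gives $|Z|\le\rho b(d+1)^L\le Ms$. By (8),

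$$(d+1)|C'|+|A'|\le2e(Z)\le2|C'|+2|A'|+2\varepsilon s.$$

Hence $(d-1)|C'|\le\rho b+2\varepsilon s$, and (6) gives $|C'|<(\sigma-3\varepsilon)s/\alpha$.

By comparison with (7), an $(\alpha,\rho)$-approximation would distinguish the two cases with bounded error. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### 6.2. Above the Transition

**Theorem 4.** *Let $h\le k\le2h-3$ and $0<\varepsilon<1$. Unless P = NP, there is no $(n^{1-\varepsilon},2^{\log^{1-\varepsilon}n})$-approximation for $(k,h)$, even on $d$-degenerate graphs.*

**Proof of Theorem 4.** Here $d\ge2$. Put $k':=2d-1\ge k$. We simulate a network of variables and two-input AND and OR nodes, in which directed cycles are allowed.

*Gadgets.* The gadget of a node with $w$ outgoing wires has consecutive layers of sizes $d,d+1,\dots,k'd^2(w+1)$. The first is its *entry layer*. Number the vertices of each layer from zero. Join vertex $i$ of the layer of size $j$ to vertices $di,\dots,di+d-1$, modulo $j+1$, of the next layer. Every vertex of that next layer receives at least $\lfloor dj/(j+1)\rfloor=d-1$ edges.

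Split the last layer into blocks of size $k'$, and join each block completely to a new set of $d$ vertices, called a *port*. Reserve $d^2$ ports for each outgoing wire. Inputs are attached as follows.

- For an OR node, join the entry layer completely to one port of each incoming wire.
- For an AND node, add to the gadget $d-1$ private neighbors of each entry vertex, called *connectors*. Give each connector its own port on each incoming wire, and join it to $d-1$ vertices of each of these two ports.

The gadget has $O((w+1)^2)$ vertices, and each port vertex has at most $d$ neighbors outside its gadget. We use two properties.

(a) Every vertex of an OR gadget has degree at least $k'$ in the union of that gadget with either input gadget. The same holds for an AND gadget together with both input gadgets. In a variable gadget alone, it holds for all vertices outside the entry layer. These degrees are immediate from the construction.

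(b) Given an anchored $h$-core, call a node *clean* if its gadget contains no anchor, and *off* if its gadget contains neither anchors nor engaged vertices. A clean node is off if it is a variable, an OR node with both inputs off, or an AND node with an input off. Indeed, consider its connectors (if any), its layers in order, and then its ports. Each vertex in turn has at most $d<h$ neighbors that have not already been excluded.

*Reduction.* Let $\varphi$ be a monotone formula with binary gates, at least one gate, and no constants. Let $s$ be its number of gates and leaves. Create one node per variable and $s$ copies of the gates, indexed by $i\in\mathbb Z_s$ and sharing the variable nodes. Denote the output gate of copy $i$ by $(i,0)$.

Let $J:=s^{\lceil5/\varepsilon\rceil}$. For $i\in\mathbb Z_s$ and $1\le j\le J$, add an AND node $(i,j)$ with inputs $(i,j-1)$ and $(i-1,j)$. These nodes form a grid with $s$ rows and $J$ columns. Let $G$ be the resulting graph. The gadgets outside the grid have $O(s^4)$ vertices in total, and $n=\Theta(sJ)$.

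Suppose an assignment with $t$ true variables satisfies $\varphi$. Take the gadgets of all true variables, all true gates, and all grid nodes, and anchor the entry layers of the true variables. By (a),

$$\mathrm{OPT}_k(G,dt)\ge sJ.\tag{10}$$

Conversely, let $(C',A')$ be an anchored $h$-core with $|A'|<s$. Set a variable to true exactly when it is not clean, so that at most $|A'|$ variables are true. Suppose this assignment falsifies $\varphi$. For some $i$, all gates of copy $i$ and all nodes of row $i$ are clean. By (b), the false gates of copy $i$ are off, and hence so is row $i$. Applying (b) around each column shows that every column without anchors is off. Fewer than $s$ columns contain anchors, so

$$|C'|=O(s^4).\tag{11}$$

With $A'=\emptyset$, the same argument shows that every node is off. Thus $G$ is $d$-degenerate.

Suppose the stated approximation exists, and write $\rho=2^{\log^{1-\varepsilon}n}$. Run it with $b=dt$ for $t=1,\dots,s$, and extract an assignment from each output. Among these and the all-true assignment, keep a satisfying one with the fewest true variables.

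Let $t^*$ be the optimum for $\varphi$. If $\rho dt^*\ge s$, the all-true assignment is within a factor $\rho d$ of optimal. Otherwise, the run with $t=t^*$ uses fewer than $s$ anchors. By (10), it engages at least $sJ/n^{1-\varepsilon}=\Omega(s^5)$ vertices. For large $s$, this rules out (11), so the extracted assignment satisfies $\varphi$ and has at most $\rho dt^*$ true variables. Since $\rho d\le2^{\log^{1-\varepsilon/2}s}$ for large $s$, Fact 2 implies P = NP. □

The same transition governs the original problem on sparse graphs. This gives one answer to the question of Chitnis et al. (2013) about restricted graph classes.

**Corollary 1.** *Fix $k\ge3$ and $d\ge1$, and restrict the input to $d$-degenerate graphs.*

*(i) If $d\le k/2$, an anchored $k$-core with at least $\mathrm{OPT}_k(G,b)$ engaged vertices and $O(b\log^2n)$ anchors can be found in polynomial time.*

*(ii) If $d>k/2$ and P ≠ NP, there is no $(n^{1-\varepsilon},2^{\log^{1-\varepsilon}n})$-approximation for $(k,k)$, for any $0<\varepsilon<1$.*

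**Proof of Corollary 1.** (i) Take $h=d+1$, so that $K=\emptyset$. If $k=2d$, use Theorem 2. If $k>2d$, Proposition 1 bounds the optimum by $\min\{|U|,\lfloor db/(k-2d)\rfloor\}$. Engage that many vertices of $U$ with at most $k$ anchors each.

(ii) Apply Theorem 4 with $h=\min\{d+1,k\}$, noting that every anchored $k$-core is an anchored $h$-core. □

## 7. Conclusion and Future Work

Unless P = NP, the optimum of the maximum anchored $k$-core problem can be matched in polynomial time at threshold $h$, with polylogarithmically many times the budget, exactly when $h\le k/2+1$. Under the assumptions of Theorem 3, the best constant factor below the transition is $\rho^*$ whenever $\rho^*\ge2$.

Three questions remain. First, when $\rho^*<2$ and $k<h^2-1$, our bounds leave the best constant between $\max\{1,\rho^*\}$ and $\lambda<2$. Second, at the transition with $h\ge3$, we do not know whether $\log^2n$ is the right order, or what ratio is possible with exactly $b$ anchors. Third, we have not run computational experiments, so it remains to be tested whether Propositions 1 and 2 speed up the models of Kroger et al. (2024).
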